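# Minimax Regret and Switching Budgets for Blind Network Revenue Management with Continuous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who prices $n$ products over $T$ periods, draws on $d$ non-replenishable resources, does not know the demand function, and may change prices at most $s$ times. Prices are continuous. Demand is smooth and nonparametric, and revenue is strongly concave in the demand rates. When cross-price effects are symmetric, as they are for customers with quasi-linear utility, we show that the minimax regret is $\Theta(\sqrt{nT})$ and that $\Theta(\log(T/n))$ price changes are necessary and sufficient to attain it. An arbitrary network is therefore no harder than $n$ unrelated products with unlimited stock. Without symmetry, the answers become $\Theta(n\sqrt T)$ and $\Theta(n\log T)$. For fixed $n$, one further derivative lowers the required budget to $\Theta(\log\log T)$, and linear demand requires exactly $n+2$ changes. The nonparametric and linear algorithms run in polynomial time. No bound grows with $d$ or needs a non-degeneracy condition on the network.

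## 1. Introduction

This paper concerns the blind network revenue management (BNRM) problem of Besbes and Zeevi (2012). A firm sells several products that share finite stocks of resources, and it must learn how demand responds to prices while selling. Because repricing is costly, we cap the number of price changes, as Cheung et al. (2017) and Perakis and Singhvi (2024) do for a single product.

Simchi-Levi, Xu, and Zhao (2019) determined the effect of such a cap when prices come from a menu of $K$ vectors. The optimal regret is $\widetilde\Theta(T^{1/(2-2^{-\nu})})$ with $\nu=\lfloor (s-d-1)/(K-1)\rfloor$, so sublinear regret takes at least $K+d$ changes. A menu that approximates a continuous price range, however, has size exponential in $n$. For continuous prices and linear demand, they gave a simple policy with regret $\widetilde O(T^{2/3})$ and an inefficient one with regret $\widetilde O(\sqrt T)$ and $O(\log\log T)$ changes. They asked for efficient and optimal limited-switch algorithms for continuous prices, and for more general demand models.

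For nonparametric demand, the optimal regret was open even without a cap. Besbes and Zeevi (2012) obtained $\widetilde O(T^{(n+2)/(n+3)})$. Under additional smoothness and curvature, Chen and Shi (2023) and Chen et al. (2019) improved the exponent. Miao and Wang (2021) reached $\widetilde O(n^{3.5}\sqrt T)$, and Miao and Wang (2024) reached $\widetilde O(n^{3.25}\sqrt T)$. The latter requires the consumption matrix to have full row rank and leaves the case $d>n$ open.

### 1.1. Contributions

We determine the minimax regret and the switching budget needed to attain it. Every entry below has matching upper and lower bounds.

| Demand class | Minimax regret | Price changes needed | Theorems |
|---|---|---|---|
| Nonparametric, symmetric cross-price effects | $\Theta(\sqrt{nT})$ | $\Theta(\log(T/n))$ | 1, 3 |
| Nonparametric, general ($T\ge n^5$) | $\Theta(n\sqrt T)$ | $\Theta(n\log T)$ | 2, 3 |
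| One more derivative ($n$ fixed) | $\Theta(\sqrt T)$ | $\Theta(\log\log T)$ | 4 |
| Linear ($n$ fixed, $d\ge1$) | $\Theta(\sqrt T)$ | exactly $n+2$ | 5 |

The first row is our main result. The seller can be minimax optimal while posting far fewer price vectors than there are products, and hence without ever learning the matrix of cross-price effects. For the first two rows we also give the trade-off at every budget $s$, up to constants in an exponent (and a factor $n$ in the second row).

Our smoothness, curvature and interiority conditions are of the kind used by Miao and Wang (2021, 2024). They hold Euclidean constants fixed, whereas we normalize per customer, so powers of $n$ should be compared with that convention in mind. Under either convention, our bounds remove the logarithmic factors, the dependence on $d$, and the rank condition.

### 1.2. Challenges and Approaches

**1.2.1. Algorithmic techniques.** A finite-difference gradient normally costs $n$ price changes. Under symmetry, two price vectors suffice: scaling all markups by a common factor reveals the whole gradient of profit. The identity behind this is the one underlying Ramsey's (1927) rule for optimal taxes.

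Markups are measured against bid prices, which must also be learned. Miao and Wang (2024) run a primal-dual method on resource multipliers, and this is where their rank condition enters. We measure dual progress by product-level bid prices instead, and we show that the dual function has quadratic growth in these variables for every network. We then cancel the accumulated error in consumption, following the balancing idea of Jasin (2014) and Miao and Wang (2024). We balance only once, by projecting onto the capacity polyhedron and steering demand to a target by tâtonnement. Roth et al. (2016) use such steering in a related setting.

Without symmetry, we apply the classical prox-linear method to an exact penalty function. The analysis uses the interpolation argument for hidden convexity (Fatkhullin et al. 2024, 2025). Randomized differences control the bias, as in Akhavan et al. (2020), here uniformly over all possible resources.

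**1.2.2. Lower bound techniques.** The statistical bounds adapt Shamir's (2013) hypercube argument. The switching bounds hide the optimal price in nested balls. A multiscale lower bound of order $n\log(1/\epsilon)$ for noiseless derivative-free optimization appears in Dorn et al. (2026). We give a short direct construction that consists of valid demand models. For linear demand, we show that $n+1$ changes are used up before a near-optimal price is found, which leaves none for correcting consumption.

**Roadmap.** Section 2 states the model and Section 3 develops two tools. Section 4 contains the main results. Section 5 treats smoother and parametric demand, and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Formulation

For $x,y\in\mathbb R^n$, write
$$\langle x,y\rangle=\tfrac1n\textstyle\sum_j x_jy_j,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\tfrac1n\sum_j|x_j|\le\|x\|,\qquad \bar x=\langle x,\mathbf 1\rangle .$$
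Gradients, balls and projections $\Pi$ refer to this inner product.

**BNRM setup.** In period $t$ the seller posts $p_t\in P=[0,1]^n$. A customer requests quantities $X_t\in\mathbb R^n_+$ with $\sum_jX_{tj}\le1$. Given the past, the law of $X_t$ depends only on $p_t$. Put $Y_t=nX_t$, so that $\|Y_t\|^2\le n$. The unknown demand function is $D(p)=\mathbb E[Y_t\mid p_t=p]$, and its Jacobian is $J(p)$.

Resource $i\in[d]$ has a known consumption vector $a_i\in[0,1]^n$ and inventory $B_i=b_iT$. The expected revenue and consumption per period are
$$f(p)=\langle p,D(p)\rangle,\qquad g_i(p)=\langle a_i,D(p)\rangle .$$
The first request that exceeds a remaining inventory earns nothing and ends all sales.

**Regime for regret analysis.** A known constant $\kappa\ge2$ satisfies $b_i\ge1/\kappa$ for all $i$ and appears in the following assumptions. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$.

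**Assumption 1 (smoothness).** For all $p,p'\in P$ and $v\in\mathbb R^n$, we have $\|D(p)\|\le\kappa$,
$$\kappa^{-1}\|p-p'\|\le\|D(p)-D(p')\|\le\kappa\|p-p'\|,\qquad \|(J(p)-J(p'))^\top v\|\le\kappa\|v\|_\infty\|p-p'\|.$$

**Assumption 2 (concavity in demand).** The set $Q=D(P)$ is convex. With $r(q)=\langle D^{-1}(q),q\rangle$, the function $r(q)+\|q\|^2/\kappa$ is concave on $Q$.

**Assumption 3 (interior optimum).** The fluid problem over nonnegative measures $\nu$ on $P$,
$$\mathsf J=\max\Big\{\int f\,d\nu:\ \int g_i\,d\nu\le b_i\ \ \forall i,\quad \nu(P)\le1\Big\},$$
is solved by a unit mass at some $p^*\in[1/\kappa,1-1/\kappa]^n$. We write $q^*=D(p^*)$.

These three assumptions hold throughout. The next one is imposed only where stated.

**Assumption 4 (symmetry).** Each $J(p)$ is symmetric and negative semidefinite.

Assumption 4 holds whenever each customer maximizes a random valuation of the bundle minus its price. Demand is then minus the gradient of expected consumer surplus, which is convex. Products may be substitutes or complements.

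For example, take logit demand $D_j(p)=e^{\mu_j-\gamma p_j}/(1+\frac1n\sum_ke^{\mu_k-\gamma p_k})$. Its Jacobian is $-\gamma(\operatorname{diag}D-DD^\top/n)$ and its range is a polytope. It satisfies Assumptions 1, 2 and 4 with a constant that depends only on $\gamma$ and $\max_j|\mu_j|$.

**Switching constraint and performance metric.** A policy has budget $s$ if $p_{t+1}\ne p_t$ for at most $s$ values of $t$, almost surely. Its regret is the expected revenue of the best policy that knows the demand law and switches freely, minus its own expected revenue $\mathsf{Rev}$. Let $R^*(T,s)$ be the minimax regret under Assumptions 1–3, for the worst network with $n$ products and $d$ resources. Let $R^*_{\rm sym}(T,s)$ be the same quantity when Assumption 4 also holds.

## 3. Warm-up: The Fluid Problem

### 3.1. Duality and Inventory

The zero measure is strictly feasible. Hence there are multipliers $\lambda^*_0,\lambda^*_1,\dots,\lambda^*_d\ge0$ with
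$$f\le\lambda_0^*+\textstyle\sum_{i\ge1}\lambda_i^*g_i\ \text{ on }P,\qquad \mathsf J=\lambda_0^*+\sum_{i\ge1}\lambda_i^*b_i,$$
and complementary slackness holds at $p^*$. Since $\mathsf J\le1$, we have $\sum_{i\ge1}\lambda_i^*\le\kappa$. Summing the first inequality up to the end of sales shows that no policy earns more than $T\mathsf J+\kappa$.

For a vector of *bid prices* $\beta\in[0,\kappa]^n$, let $f_\beta(p)=\langle p-\beta,D(p)\rangle$. Then
$$\nabla f_\beta(p)=D(p)+J(p)^\top(p-\beta).\tag{1}$$
The gradients of $f_\beta$ and $g_i$ are bounded by $C$ and are $L$-Lipschitz with $L=3\kappa^2$.

Put $\beta^*=\sum_{i\ge1}\lambda_i^*a_i$ and $\Delta=\lambda_0^*-f_{\beta^*}$. The function $\Delta$ is nonnegative and vanishes at the interior point $p^*$. Therefore
$$\mathsf J-f(p)=\Delta(p)+\langle\beta^*,q^*-D(p)\rangle,\qquad 0\le\Delta(p)\le\tfrac L2\|p-p^*\|^2.\tag{2}$$

In the analysis, the policy and the customers continue fictitiously after sales end. Thus $p_t$ and $Y_t$ are defined for all $t\le T$.

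**Lemma 1.** *Suppose a policy posts a single price in all periods $t>T/(2\kappa)$. Then $T\mathsf J-\mathsf{Rev}\le\mathbb EW+C\sqrt{nT}$, where*
$$W=\sum_{t\le T}\big(\mathsf J-f(p_t)\big)+2\kappa\max_i\Big(\sum_{t\le T}\big(g_i(p_t)-b_i\big)\Big)_+ .$$

### 3.2. A Local Step with Global Progress

Let $F$ be one of the following:

- a function $f_\beta$ with $\beta\in[0,\kappa]^n$;
- the *penalized revenue* $f-2\kappa\max_i(g_i-b_i)_+$.

Let $x^*$ maximize $F$ on $P$, and let $G=F(x^*)-F$ be the gap. For the penalized revenue, duality gives $x^*=p^*$ and $F(x^*)=\mathsf J$.

An *estimate at $y$ with error $\eta$* supplies a value within $\eta$ and a gradient within $\sqrt\eta$ for each function appearing in $F$. Replace each such function by the resulting affine approximation to obtain $\widehat F$, and set
$$y^+=\arg\max_{p\in P}\ \widehat F(p)-M\|p-y\|^2,\qquad M=3\kappa L.\tag{3}$$
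This is a convex quadratic program. For $F=f_\beta$ it is a projected gradient step, and no value estimate is needed.

**Lemma 2.** *We have $G(p)\ge\|p-x^*\|^2/\kappa^3$ on $P$. Moreover, with $\theta=1/(1+2M\kappa^3)$,*
$$G(y^+)\le\min\big\{(1-\theta)G(y),\ 2M\|y-x^*\|^2\big\}+12\kappa\eta .$$

## 4. Nonparametric Demand Under Limited Switches

### 4.1. Upper Bounds

**4.1.1. Symmetric cross-price effects.** Under Assumption 4, the last term of (1) equals $J(p)(p-\beta)$. This is the derivative of demand in a single known direction, which suggests the following experiment.

*Markup test at $(x,\beta,h)$.* Let $y$ be the projection of $x$ onto $[\kappa h,1-\kappa h]^n$. Post $y$ and then $y+h(x-\beta)$, for $\lceil n/h^4\rceil$ periods each. Let $Y'$ and $Y''$ be the two sample means of $Y_t$. Estimate $D(x)$ by $Y'$, and estimate $\nabla f_\beta(x)$ by $Y'+(Y''-Y')/h$.

The constants $m$ and $\alpha$ below depend only on $\kappa$ and are fixed in Appendix B.

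**Algorithm 1 (markup tests, then balancing).** The input is an accuracy $\epsilon$.

*Stage 1.* Take any $x_0\in P$, and set $\beta_0=0$ and $h_k=(1-\alpha/8)^k/(2\kappa)$. For $k=0,1,\dots$, while $h_k^2\ge\epsilon$:

1. Starting from $x_k$, take $m$ steps (3) for $f_{\beta_k}$. Each step uses a fresh markup test with $h=h_k$. Call the result $x_{k+1}$.
2. Run one more test to obtain an estimate $\hat q$ of $D(x_{k+1})$. Set $\beta_{k+1}=\sum_i\lambda_ia_i$, where $\lambda$ solves
$$\min_{\lambda\ge0,\ \sum_i\lambda_i\le\kappa}\ \sum_i\lambda_i\big(b_i-\langle a_i,\hat q\rangle\big)+\frac\kappa2\Big\|\sum_i\lambda_ia_i-\beta_k\Big\|^2 .$$

*Stage 2.* Let $T_1$ be the length of Stage 1, $\widehat Y$ the mean of its observations, and $\hat\beta$ its last bid-price vector. With $\mathcal K=\{q\in\mathbb R^n:\langle a_i,q\rangle\le b_i\ \forall i\}$, set
$$z=\Pi_{\mathcal K}(\widehat Y+\hat\beta),\qquad q^\dagger=z+\frac{T_1}{T-T_1}(z-\widehat Y).$$
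Take any $y_0\in P$, and let $\delta_j=(1-\kappa^{-2}/2)^j$. While $\delta_j\ge\epsilon$, post $y_j$ for $\lceil n/\delta_j^2\rceil$ periods, record the sample mean $\widehat Y_j$, and set
$$y_{j+1}=\Pi_P\big(y_j+(\widehat Y_j-q^\dagger)/\kappa\big).$$
Post the last iterate for the rest of the horizon.

**Theorem 1.** *Under Assumptions 1–4, for all $n,d,T,s$, Algorithm 1 with a suitable $\epsilon$ (or a fixed price, when the bound is trivial) shows that*
$$R^*_{\rm sym}(T,s)\le C\big(\sqrt{nT}+Te^{-s/C}\big).$$

**4.1.2. General cross-price effects.** Without symmetry we use order $n$ prices per experiment. Let $m'=C_1n$ for a large absolute integer $C_1$.

*Sign test at $(y,h)$.* Draw independent uniform vectors $u^1,\dots,u^{m'}\in\{\pm1\}^n$. Redraw the whole collection until
$$\textstyle\sum_l\langle v,u^l\rangle^2\ge\|v\|^2\quad\text{for all }v.\tag{4}$$
Post each of the prices $y\pm hu^l$ for $\lceil n/h^4\rceil$ periods. For $\varphi\in\{f,g_1,\dots,g_d\}$, let $\varphi_l^\pm$ be the corresponding sample means of revenue or consumption. Estimate $\varphi(y)$ by the average of all the $\varphi_l^\pm$. Estimate $\nabla\varphi(y)$ by the vector $v$ that minimizes $\sum_l\big(\frac12(\varphi_l^+-\varphi_l^-)-h\langle v,u^l\rangle\big)^2$.

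**Algorithm 2 (sign tests on the penalized revenue).** Take any $x_0\in P$, and set $h_0=1/(2\kappa)$ and $h_k^2=h_0^2(1-\theta/4)^k$. While $h_k^2\ge\epsilon$:

1. Let $y_k$ be the projection of $x_k$ onto $[h_k,1-h_k]^n$, and run a sign test at $(y_k,h_k)$.
2. Set $x_{k+1}=y_k^+$, using (3) for the penalized revenue.

Post the last iterate for the rest of the horizon.

**Theorem 2.** *Under Assumptions 1–3, for all $n,d,T,s$, Algorithm 2 with a suitable $\epsilon$ (or a fixed price, when the bound is trivial) shows that*
$$R^*(T,s)\le C\big(n\sqrt T+Te^{-s/(Cn)}\big).$$

Each algorithm solves $O(\log T)$ convex quadratic programs.

### 4.2. Lower Bounds

In all lower bounds, $\kappa$ exceeds a sufficiently large absolute constant.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n,d,s$,*
$$R^*_{\rm sym}(T,s)\ge c\big(\sqrt{nT}+Te^{-Cs}\big)\quad\text{if }T\ge n,$$
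$$R^*(T,s)\ge c\Big(n\sqrt T+\frac Tn\,e^{-Cs/n}\Big)\quad\text{if }T\ge n^4 .$$
*Both hold on instances where no resource binds. The first holds even if each product's demand depends only on its own price.*

*Proof idea.* We perturb a quadratic revenue function. For the first terms, the perturbation hides $n$ signs, and a price is informative only to the extent that it loses revenue. For the second terms, we reveal $D(p)$ exactly whenever $p$ is posted. The optimum lies in nested balls of geometrically decreasing radius. Finding the next ball takes at least one new price when products are independent, and order $n$ new prices in general.

### 4.3. Implications

**Optimal budgets.** Theorems 1–3 give the first two rows of the table. When $T/n$ is large, regret $O(\sqrt{nT})$ under symmetry requires and is achieved with $\Theta(\log(T/n))$ changes. When $T\ge n^5$ is large, regret $O(n\sqrt T)$ in general requires and is achieved with $\Theta(n\log T)$ changes.

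**Regret impact of resource constraints.** With a finite menu, each resource costs one price change (Simchi-Levi et al. 2019), because the fluid optimum mixes up to $d+1$ menu items. Here a single price is fluid optimal, and the number of resources has no effect on the rates.

**Managerial implications.** Under symmetry, a loss of $O(\epsilon)$ per customer takes order $n/\epsilon^2$ customers but only order $\log(1/\epsilon)$ repricing events, however large the catalogue. The informative experiment is a proportional change of all markups over bid prices.

## 5. Discussions on Smoother and Parametric Demand

In this section $n$ is fixed, and constants may depend on it. They still do not depend on $d$.

Perakis and Singhvi (2024) obtain $\widetilde O(\sqrt T)$ regret with $O(\log\log T)$ changes for one product without inventory, using second-order approximations. Theorem 3 rules out such a budget under Assumptions 1–3 alone. One more derivative restores it for every network.

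**Theorem 4.** *Suppose in addition that the second derivatives of $D$ are $\kappa$-Lipschitz. Then the minimax regret is $\Theta(\sqrt T)$, and $\Theta(\log\log T)$ price changes are necessary and sufficient to attain it. The upper bound is attained in polynomial time.*

For parametric demand, Chen et al. (2021) obtain $O(\sqrt T)$ regret by exploring and then adjusting prices throughout the horizon. We show that one adjustment is enough.

Call a family $\mathcal D$ of functions satisfying Assumptions 1–2 *$k$-identifiable* if there are test prices $p^1,\dots,p^k$ and a constant $\Gamma$ such that
$$\|D-D'\|_{C^1}\le\Gamma\max_l\|D(p^l)-D'(p^l)\|\quad\text{for all }D,D'\in\mathcal D.$$
Linear demand is $(n+1)$-identifiable. Logit demand, with product-specific intercepts and positive price sensitivities in compact ranges, is $2$-identifiable, as one sees by taking log-odds at $\mathbf 0$ and $\mathbf 1$. Constants below may also depend on $k$ and $\Gamma$.

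**Theorem 5.** *(a) For a $k$-identifiable family, $k$ price changes suffice for regret $O(T^{2/3})$, and $k+1$ suffice for regret $O(\sqrt T)$.*

*(b) For linear demand and $d\ge1$, the minimax regret is*
$$\Theta(T)\ \text{ if } s\le n,\qquad \Theta(T^{2/3})\ \text{ if } s=n+1,\qquad \Theta(\sqrt T)\ \text{ if } s\ge n+2 .$$
*The upper bounds require only linear algebra and one convex quadratic program.*

In particular, three price changes suffice for logit demand on any network.

## 6. Concluding Remarks

We have determined the minimax regret of smooth BNRM with continuous prices and the switching budget that attains it. The budget is governed by the structure of demand, and it does not grow with the number of resources.

Two limitations remain. First, we rely on strong concavity, an interior optimum and a known $\kappa$. Simchi-Levi et al. (2019) impose no curvature in their linear model, so Theorem 5 answers their question under additional assumptions. Without concavity, even the known-demand fluid problem is a nonconvex quadratic program. Second, we have not determined the constants in the exponents of Theorems 1–3, or the dependence on $n$ in Theorem 4.

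# Appendix

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let
$$U=\max_i\Big(\sum_{t\le T}(g_i(p_t)-b_i)\Big)_+,\qquad Z=\max_{t\le T}\Big\|\sum_{t'\le t}(Y_{t'}-D(p_{t'}))\Big\|.$$
Doob's inequality gives $\mathbb EZ\le2\sqrt{nT}$.

Put $t_0=\lfloor T/(2\kappa)\rfloor$. Consumption per period is at most $1$, so no stock-out occurs by $t_0$. The function $S_i(t)=\sum_{t'\le t}g_i(p_{t'})$ is affine on $[t_0,T]$. It is at most $B_i/2$ at $t_0$ and at most $B_i+U$ at $T$. Hence $S_i(t)\le B_i+U-(T-t)b_i/2$ on this interval.

A stock-out of resource $i$ in period $\tau$ requires $S_i(\tau)+Z>B_i$, so $T-\tau\le2\kappa(U+Z)$. The actual revenue falls short of the fictitious revenue by at most $T-\tau+1$. The fictitious revenue has mean $\mathbb E\sum_tf(p_t)$, and the claim follows. ∎

**Proof of Lemma 2.** In both cases $F(D^{-1}(q))+\|q\|^2/\kappa$ is concave on $Q$. Let $\delta=\|D(y)-D(x^*)\|$. For $t\in[0,1]$, let $p(t)=D^{-1}((1-t)D(y)+tD(x^*))$. Then
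$$0\le G(p(t))\le(1-t)G(y)-t(1-t)\delta^2/\kappa,\qquad\|p(t)-y\|\le\kappa t\delta .$$
Dividing by $1-t$ and letting $t\to1$ gives $G(y)\ge\delta^2/\kappa\ge\|y-x^*\|^2/\kappa^3$.

Each affine approximation errs at $p$ by at most $2\eta+L\|p-y\|^2$. Thus $|\widehat F(p)-F(p)|\le6\kappa\eta+M\|p-y\|^2$. By the optimality of $y^+$ in (3),
$$G(y^+)\le G(p)+2M\|p-y\|^2+12\kappa\eta\qquad\text{for all }p\in P .$$
Taking $p=x^*$ gives one bound. Taking $p=p(\theta)$ gives the other, since $2M\kappa^2\theta^2=\theta(1-\theta)/\kappa$. ∎

## B. Proof of Theorem 1

Set $\epsilon=\max\{C_0\sqrt{n/T},\,e^{-s/C_0}\}$ for a large $C_0$. We show that the regret is at most $C\epsilon T$. This is trivial if $\epsilon>h_0^2$, so assume otherwise.

The algorithm makes at most $C\log(1/\epsilon)$ changes, all within the first $Cn/\epsilon^2$ periods. For large $C_0$, it respects the budget and Lemma 1 applies. The length $T_1$ is deterministic and satisfies $cn/\epsilon^2\le T_1\le T/2$.

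For a random vector $X$, write $[X]=(\mathbb E\|X\|^2)^{1/2}$. Assumptions 1 and 4 give $-\kappa I\preceq J\preceq-I/\kappa$, and therefore
$$\langle D(p)-D(p'),p-p'\rangle\le-\|p-p'\|^2/\kappa.\tag{5}$$

**Step 1: The markup test.** Put $w=x-\beta$, so that $\|w\|_\infty\le\kappa$. Both test prices lie in $P$ and within $2\kappa h$ of $x$. By symmetry,
$$\frac{D(y+hw)-D(y)}h=\int_0^1J(y+thw)^\top w\,dt .$$
By Assumption 1, this is within $2\kappa^3h$ of $J(x)^\top w$. Also $\|D(y)-D(x)\|\le\kappa^2h$, and each sample mean has variance at most $h^4$ in $\|\cdot\|$. By (1), both estimates have conditional mean squared error at most $Ch^2$.

**Step 2: The dual step contracts.** Define
$$\sigma(\beta)=\min\Big\{\sum_i\lambda_ib_i:\ \lambda\ge0,\ \sum_i\lambda_i\le\kappa,\ \sum_i\lambda_ia_i=\beta\Big\}.$$
This is a closed convex function, and its domain lies in $[0,\kappa]^n$.

Let $p_\beta$ maximize $f_\beta$ on $P$, and put $V(\beta)=f_\beta(p_\beta)=\max_{q\in Q}\{r(q)-\langle\beta,q\rangle\}$. By strong concavity of $r$, the function $V$ is convex and its gradient $-D(p_\beta)$ is $\kappa$-Lipschitz. In particular, $\|p_\beta-p^*\|\le\kappa^2\|\beta-\beta^*\|$.

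Let $H=V+\sigma$. Then $H(\beta^*)\le\mathsf J$. Since $q^*$ is feasible, $\sigma(\beta)\ge\langle\beta,q^*\rangle$. By (2), for every $p\in P$,
$$H(\beta)\ge f_\beta(p)+\langle\beta,q^*\rangle=\mathsf J-\Delta(p)-\langle\beta-\beta^*,D(p)-q^*\rangle .$$
For $\beta$ in the domain of $\sigma$, choose $p=p^*+(\beta-\beta^*)/(\kappa L)$. This point lies in $P$ by Assumption 3, because $\|\beta-\beta^*\|_\infty\le\kappa$. Using (2) and (5), we obtain quadratic growth for every network:
$$H(\beta)\ge\mathsf J+\frac{\|\beta-\beta^*\|^2}{2\kappa^2L}.\tag{6}$$

The update $\beta_{k+1}$ is the proximal map of $\sigma/\kappa$ at $\beta_k+\hat q/\kappa$. Let $\beta^+$ be the same update with $D(p_{\beta_k})$ in place of $\hat q$. The proximal gradient inequality (Beck 2017, Chapter 10) states that
$$H(\beta^+)-H(\beta^*)\le\tfrac\kappa2\big(\|\beta_k-\beta^*\|^2-\|\beta^+-\beta^*\|^2\big).$$
With (6), this gives $\|\beta^+-\beta^*\|\le(1-\alpha)\|\beta_k-\beta^*\|$, where $1-\alpha=(1+\kappa^{-3}L^{-1})^{-1/2}$. Proximal maps are nonexpansive, so
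$$\|\beta_{k+1}-\beta^*\|\le(1-\alpha)\|\beta_k-\beta^*\|+\|x_{k+1}-p_{\beta_k}\|+\|\hat q-D(x_{k+1})\|.\tag{7}$$

**Step 3: Stage 1.** Let
$$u_k=[\beta_k-\beta^*],\qquad v_k=[x_k-p^*],\qquad e_k=[x_{k+1}-p_{\beta_k}],\qquad \Phi_k=u_k+\frac{\alpha}{2\kappa^2}v_k .$$
Note that $[x_k-p_{\beta_k}]\le v_k+\kappa^2u_k\le2\kappa^2\Phi_k/\alpha$. By Lemma 2 and Step 1, the iterate $x$ after $j\in[m]$ primal steps of round $k$ satisfies
$$[x-p_{\beta_k}]^2\le2M\kappa^3(1-\theta)^{j-1}[x_k-p_{\beta_k}]^2+Ch_k^2.\tag{8}$$
Fix the constant $m$ large enough that (8) gives $e_k\le\alpha\Phi_k/8+Ch_k$.

By (7), $u_{k+1}\le(1-\alpha)u_k+e_k+Ch_k$. Also $v_{k+1}\le e_k+\kappa^2u_k$. Hence
$$\Phi_{k+1}\le(1-\alpha/2)u_k+2e_k+Ch_k\le(1-\alpha/4)\Phi_k+Ch_k .$$
Induction gives $\Phi_k\le Ch_k$. By (8), every price of round $k$ then has $[p_t-p^*]\le Ch_k$. The round lasts at most $Cn/h_k^4$ periods, so
$$\sum_{t\le T_1}\mathbb E\|p_t-p^*\|^2\le\sum_kCn/h_k^2\le Cn/\epsilon\le C\epsilon T.\tag{9}$$

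Let $E=\|\widehat Y-q^*\|+\|\hat\beta-\beta^*\|$. The martingale sum $T_1\widehat Y-\sum_{t\le T_1}D(p_t)$ has second moment at most $nT_1$. Combining this with the bound $Cn/\epsilon$ in (9), Jensen's inequality and $T_1\ge cn/\epsilon^2$ gives $[\widehat Y-q^*]^2\le C\epsilon$. Since $[\hat\beta-\beta^*]^2\le C\epsilon$ as well, $\mathbb EE^2\le C\epsilon$.

**Step 4: The target is optimal to second order.** By complementary slackness, $\beta^*$ is normal to $\mathcal K$ at $q^*$. Thus $q^*=\Pi_{\mathcal K}(q^*+\beta^*)$, which gives $\|z-q^*\|\le E$ and $\|q^\dagger-q^*\|\le3E$. The projection inequality $\langle\widehat Y+\hat\beta-z,q^*-z\rangle\le0$ yields
$$\langle\beta^*,q^*-z\rangle\le\langle\beta^*-\hat\beta+z-\widehat Y,\ q^*-z\rangle\le2E^2.\tag{10}$$

**Step 5: The target is attainable to second order.** The map $y\mapsto\Pi_P(y+(D(y)-q^\dagger)/\kappa)$ is a contraction with factor $1-\kappa^{-2}$. Its fixed point $p^\dagger$ satisfies $\langle D(p^\dagger)-q^\dagger,p-p^\dagger\rangle\le0$ for all $p\in P$. Taking $p=p^*$ and using (5) gives $\|p^\dagger-p^*\|\le3\kappa E$.

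The residual $D(p^\dagger)-q^\dagger$ therefore has norm at most $CE$. It vanishes in every coordinate with $0<p_j^\dagger<1$. By Assumption 3, the other coordinates form a fraction at most $\kappa^2\|p^\dagger-p^*\|^2\le CE^2$. The Cauchy–Schwarz inequality gives
$$\|D(p^\dagger)-q^\dagger\|_1\le CE^2.\tag{11}$$

The iterates satisfy $[y_{j+1}-p^\dagger]\le(1-\kappa^{-2})[y_j-p^\dagger]+\delta_j/\kappa$. Hence $[y_j-p^\dagger]\le2\kappa\delta_j$, and
$$\sum_{t>T_1}\mathbb E\|p_t-p^\dagger\|\le\sum_jCn/\delta_j+C\epsilon T\le C\epsilon T.\tag{12}$$

**Step 6: Accounting.** By construction, $T_1\widehat Y+(T-T_1)q^\dagger=Tz$. Let $\xi=\sum_{t\le T}D(p_t)-Tz$. By (11), (12) and the martingale bound in Step 3, $\mathbb E\|\xi\|_1\le C\epsilon T$.

Since $z\in\mathcal K$ and $\|a_i\|_\infty\le1$, we have $\sum_t(g_i(p_t)-b_i)\le\|\xi\|_1$ for all $i$ at once. By (2) and (10),
$$W\le\tfrac L2\sum_t\|p_t-p^*\|^2+2TE^2+3\kappa\|\xi\|_1 .$$
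For $t>T_1$ we have $\|p_t-p^*\|^2\le2\|p_t-p^\dagger\|+CE^2$, because $P$ has diameter $1$. Thus (9) and (12) give $\mathbb EW\le C\epsilon T$, and Lemma 1 completes the proof. ∎

## C. Proof of Theorem 2

**Lemma 3.** *The error $\eta$ of a sign test satisfies $\mathbb P(\eta>C(1+z)h^2)\le e^{-z}$ for all $z\ge0$.*

**Proof.** We use three standard facts.

- (i) An $m'\times n$ matrix of independent signs has least singular value at least $\sqrt{m'}-C(\sqrt n+t)$, with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1).
- (ii) Let $u^{(j)}$ denote $u$ with coordinate $j$ flipped. If $\sum_j(\rho(u)-\rho(u^{(j)}))^2\le v$ on $\{\pm1\}^n$, then $\mathbb P(|\rho-\mathbb E\rho|>t)\le2e^{-t^2/v}$ for uniform $u$ (Boucheron et al. 2013, Theorem 5.3).
- (iii) If $\mathbb P(|X|>t)\le2e^{-t^2/v}$ for all $t$, then $\mathbb Ee^{X^2/(2v)}\le3$. Hence the squares of $m'$ independent such variables sum to more than $2v(m'\log3+z)$ with probability at most $e^{-z}$.

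By (i), condition (4) has probability at least $1/2$ when $C_1$ is large. Conditioning on it at most doubles any probability.

For $\varphi=\langle a,D\rangle$, the estimation errors are linear in $a$, so their norms are convex in $a$. It therefore suffices to treat $f$ and the $2^n$ functions with $a\in\{0,1\}^n$. Fix one of these functions and let
$$\rho(u)=\tfrac12\big(\varphi(y+hu)-\varphi(y-hu)\big)-h\langle\nabla\varphi(y),u\rangle .$$
This function is odd, so it has mean zero. On $[-1,1]^n$, its gradient has norm at most $Lh^2$ and is $Lh^2$-Lipschitz. A flip moves $u$ by $2/\sqrt n$, so
$$|\rho(u)-\rho(u^{(j)})|\le\tfrac2n|(\nabla\rho(u))_j|+\tfrac2nLh^2 .$$
Thus (ii) applies with $v=16L^2h^4/n$.

Given the directions, the sampling errors $\xi_l$ of $\frac12(\varphi_l^+-\varphi_l^-)$ are independent. By Hoeffding's inequality they satisfy the hypothesis of (iii) with $v=h^4/n$. By least squares and (4), the squared gradient error is at most $h^{-2}\sum_l(\rho(u^l)+\xi_l)^2$.

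Apply (iii) with $z+Cn$ in place of $z$, and take a union bound over the $2^n+1$ functions. All squared gradient errors are then at most $C(1+z)h^2$, except with probability $e^{-z}/2$.

Each value estimate has bias at most $Lh^2/2$ and averages at least $n^2/h^4$ observations in $[0,1]$. Hoeffding's inequality and the same union bound finish the proof. ∎

**Proof of Theorem 2.** Set $\epsilon=\max\{C_0n/\sqrt T,\,e^{-s/(C_0n)}\}$. As before, assume $\epsilon\le h_0^2$. The algorithm makes at most $Cn\log(1/\epsilon)\le s$ changes, all within $Cn^2/\epsilon^2\le T/(2\kappa)$ periods.

Let $G$ be the gap of the penalized revenue. A coordinate in which $y_k$ differs from $x_k$ moves by at most $h_k$. In such a coordinate, $x_k$ differs from $p^*$ by at least $1/(2\kappa)$. Therefore
$$\|y_k-x_k\|\le2\kappa h_k\|x_k-p^*\|\le Ch_k\sqrt{G(x_k)} .$$
Since $G$ is $C$-Lipschitz, $G(y_k)\le(1+\theta/2)G(x_k)+Ch_k^2$. If $\eta_k$ is the error of test $k$, Lemma 2 gives
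$$G(x_{k+1})\le(1-\theta/2)G(x_k)+Ch_k^2+12\kappa\eta_k.\tag{13}$$
By Lemma 3 and induction, $\mathbb EG(x_k)\le Ch_k^2$, and so $\mathbb EG(y_k)\le Ch_k^2$.

The prices of test $k$ are symmetric about $y_k$. The averages of $f$ and $g_i$ over the test are therefore within $Lh_k^2/2$ of their values at $y_k$. The quantity $W$ is subadditive over blocks of periods, and test $k$ contributes at most $Cn^2h_k^{-4}(G(y_k)+Ch_k^2)$. The final block contributes at most $T$ times the gap of the last iterate. Hence
$$\mathbb EW\le\sum_kCn^2/h_k^2+C\epsilon T\le C\epsilon T .$$
Lemma 1 completes the proof. ∎

## D. Proof of Theorem 3

Constants in this section are absolute. Take $b_i=1$ for all $i$, so that no resource ever binds and a fixed price is optimal for the clairvoyant.

### D.1. The Instances

Let $p^0=\frac34\mathbf 1$ and $\rho_0=1/(8\sqrt n)$. The ball of radius $\rho_0$ about $p^0$ lies in $[5/8,7/8]^n$. Call a smooth function $\Psi$ *admissible* if it is supported in this ball and its Hessian has norm at most a small constant $\iota_0$. Define
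$$D(p)=\tfrac12\big(\tfrac32\mathbf 1-p+\psi(p)\mathbf 1\big),\tag{14}$$
with $\psi=2\Psi/\bar p$ on the ball and $\psi=0$ elsewhere. Then
$$f(p)=\tfrac9{32}-\tfrac12\|p-p^0\|^2+\Psi(p).$$
The customer buys one unit of product $j$ with probability $D_j(p)/n$, and nothing with the remaining probability.

We check the assumptions.

- The function $\psi$ and its first two derivatives have norm at most $C\iota_0$, and $J^\top v=\frac12(-v+\bar v\nabla\psi)$. This gives Assumption 1.
- The map $p\mapsto p-\psi(p)\mathbf 1$ is a diffeomorphism of $\mathbb R^n$ that fixes the complement of the ball. It therefore maps $P$ onto $P$, so $Q$ is a box. Its inverse has the form $x\mapsto x+\tilde\psi(x)\mathbf 1$, where $\tilde\psi$ obeys the same kind of bounds by implicit differentiation. With $x=\frac32\mathbf 1-2q$, we have $r(q)=\langle x,q\rangle+\tilde\psi(x)\bar q$. The Hessian of $r$ is $-4I+O(\iota_0)$, which gives Assumption 2.
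- The function $f$ is strongly concave and its maximizer lies in the ball. This gives Assumption 3.

A *product instance* has $D_j(p)=D^{(j)}(p_j)$, where each $D^{(j)}$ is a one-dimensional instance of (14). It satisfies Assumptions 1–4, coordinate by coordinate. For both kinds of instance,
$$f(p^*)-f(p)\ge\tfrac14\|p-p^*\|^2.\tag{15}$$
All $D_j$ lie in $[1/5,4/5]$. Bounding the Kullback–Leibler (KL) divergence by the $\chi^2$ divergence, one observation at $p$ contributes at most $10\|D(p)-D'(p)\|^2$ to the divergence between two instances.

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put
$$\Psi_{z,\rho,v}(p)=\chi(\|p-z\|/\rho)\,\langle v,p-z\rangle .$$
For $k=2,3$, its $k$-th derivative has norm at most $C\|v\|\rho^{1-k}$, and it vanishes outside the annulus $\rho/2\le\|p-z\|\le\rho$.

### D.2. The Statistical Terms

Let $v$ be uniform on $\{\pm\delta\}^n$.

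- In the general case, use $\Psi_{p^0,\rho_0,v}$ and set $N=n^2$.
- In the symmetric case, use the product instance built from the functions $\Psi_{3/4,\,1/8,\,v_j}$ and set $N=n$.

Take $\delta^2=c_1\sqrt{N/T}$ with $c_1$ small. The conditions on $T$ make the perturbations admissible, and $p^*=p^0+v$.

Put $x_t=p_t-p^0$, and let $R$ be the regret averaged over $v$. We show that $R\ge T\delta^2/16$, so we may assume $R\le T\delta^2$. Then (15) gives $\sum_t\mathbb E\|x_t\|^2\le10T\delta^2$.

Flipping $v_j$ changes $D(p_t)$ by a vector of squared norm at most $C\delta^2x_{tj}^2/N$. By the chain rule, the KL divergence between the two histories, averaged over $v$ and $j$, is at most $CT\delta^4/N\le1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

Thus, for each $t$ and on average over $j$, the sign of $x_{tj}$ differs from that of $v_j$ with probability at least $1/4$. By (15), $R\ge T\delta^2/16=c\sqrt{NT}$.

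### D.3. The Switching Terms

**Lemma 4.** *Let $v$ be uniform on the unit ball of an $N$-dimensional Euclidean space. A guess based on $k<N$ adaptive exact linear measurements of $v$ is within $\delta$ of $v$ with probability at most $4^N\delta^{N-k}$.*

**Proof.** The unit ball contains a cube of side $2/\sqrt N$. Hence the uniform density is at most $(\pi e/2)^{N/2}$ times the density of $\mathcal N(0,I/N)$. We may assume that the measurements are orthonormal. Under the Gaussian law, given the answers, the component of $v$ in the $l=N-k$ unmeasured directions is $\mathcal N(0,I_l/N)$. A ball of radius $\delta$ in $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}\delta^l$. Its Gaussian mass is therefore at most $(eN/l)^{l/2}\delta^l\le e^{N/2}\delta^l$. Multiplying the two factors gives the claim. ∎

Fix a small constant $\iota$ and let $K=\lceil4(s+1)/n\rceil$. Start from $z_0=p^0$. For $0\le l<K$, draw $v_l$ independently and uniformly from the ball of radius $\sigma_l=\iota\rho_l$ about the origin, and set
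$$z_{l+1}=z_l+v_l,\qquad\rho_{l+1}=\iota\sigma_l,\qquad\Psi=\sum_{l<K}\Psi_{z_l,\rho_l,v_l}.$$
Let $\mathcal B_l$ be the ball of radius $\rho_l$ about $z_l$. Then $\mathcal B_{l+1}$ lies within distance $\rho_l/2$ of $z_l$. The Hessians of the summands have disjoint supports, so $\Psi$ is admissible. Also $\nabla f(z_K)=0$, so $p^*=z_K$.

Given $D(p)$, the customers facing $p$ can be simulated from an independent random seed. A policy with budget $s$ is thus a randomized algorithm that makes at most $s+1$ exact queries to $\Psi$. Let $\tau_l$ be the index of the first query in $\mathcal B_l$, or $\infty$ if there is none. Say that level $l$ *fails* if $\tau_l<\infty$ and $\tau_{l+1}\le\tau_l+n/2$.

Condition on the seed and on $v_0,\dots,v_{l-1}$. These determine $\tau_l$ and all queries up to it. Until a query enters $\mathcal B_{l+1}$, the run coincides with the run against the sum truncated after level $l$. In that run, each answer from query $\tau_l$ onward is a linear measurement of $v_l$. A query in $\mathcal B_{l+1}$ guesses $v_l/\sigma_l$ to within $\iota$. By Lemma 4, level $l$ fails with probability at most $\sum_{k\le n/2}4^n\iota^{n-k}\le1/4$.

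By Markov's inequality, with probability at least $1/2$ at most $K/2$ levels fail. In that case $\tau_K\ge1+Kn/4>s+1$, so no posted price lies in $\mathcal B_K$. By (15), the average regret is at least
$$T\rho_K^2/8=T\rho_0^2\,\iota^{4K}/8\ge c\,(T/n)\,e^{-Cs/n}.$$

For the symmetric case, use the product of $n$ independent copies of the one-dimensional construction, with $K=4(s+1)$. Given the other copies, the policy makes at most $s+1$ queries to copy $j$. Hence $\mathbb E(p_{tj}-p_j^*)^2\ge\rho_K^2/2\ge ce^{-Cs}$ for all $t$ and $j$, and the regret is at least $cTe^{-Cs}$.

Taking the larger of the statistical and switching bounds proves the theorem. ∎

## E. Proof of Theorem 4

**Lower bounds.** The product instances of Section D.2 have bounded third derivatives, which gives $\Omega(\sqrt T)$. In the product construction of Section D.3, take $\sigma_l=\iota\rho_l^2$ instead. The third derivatives are then bounded, and $\log(1/\rho_K)\le C2^K$. The same proof gives regret at least $\frac18T\exp(-C16^s)$. Regret $O(\sqrt T)$ therefore requires $s=\Omega(\log\log T)$.

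**Upper bound.** Let $T$ be large, $\ell=\log T$ and $\epsilon=C_0/\sqrt T$. Let $G$ be the gap of the penalized revenue. The policy has three stages.

*Stage 1.* Run the rounds of Algorithm 2 until $h_k^2<\ell^{-6}$. By Lemma 3 with $z=2\ell$ and (13), the last iterate has gap at most $C\ell^{-5}\le\ell^{-4}$, except with probability $1/T$. This takes $O(\log\ell)$ changes and $\ell^{O(1)}$ periods.

*Stage 2.* We maintain a point $x$ and a number $\gamma$ with $G(x)\le\gamma$, starting from $\gamma=\ell^{-4}$. While $\gamma\ge\epsilon\ell^6$, perform the following round with
$$\omega=\max\{\gamma^{1/2},(\epsilon/\gamma)^{1/3}\}\le\ell^{-2}.$$

Post $x+\sqrt\gamma\,u$ for each $u\in\{0,\pm\mathbf e_i,\pm(\mathbf e_i+\mathbf e_j)\}$, for $\lceil\ell/(\omega\gamma)^2\rceil$ periods each. These prices lie in $P$ because $\|x-p^*\|\le C\sqrt\gamma$. Except with probability $C/T^2$, all sample means are accurate to $C\omega\gamma$.

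Fit a quadratic to $D$ by least squares. The design determines a quadratic, and the Taylor remainder is $O(\gamma^{3/2})$. Hence, on the set $\{G\le\gamma\}$, which lies within $C\sqrt\gamma$ of $x$, the fit has value error at most $C\omega\gamma$ and Jacobian error at most $C\omega\sqrt\gamma$. It provides estimates with error $\eta\le C\omega\gamma$ throughout that set.

Now iterate (3) offline $C\ell$ times, using these estimates. By Lemma 2, the gap stays at most $\gamma$ and ends below $C\omega\gamma\le\sqrt\omega\,\gamma$. Replace $x$ by the last iterate and $\gamma$ by $\sqrt\omega\,\gamma$.

Each round multiplies either $\log(1/\gamma)$ by $5/4$ or $\log(\gamma/\epsilon)$ by $5/6$. There are therefore $O(\log\ell)$ rounds, each with $O(1)$ changes. A round lasts at most $C\ell\epsilon^{-2}(\epsilon/\gamma)^{4/3}\le CT/\ell^7$ periods. Its prices are symmetric about $x$, so its contribution to $W$ is at most
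$$\frac{C\ell}{(\omega\gamma)^2}\,\gamma\le\frac{C\ell}\epsilon\Big(\frac\epsilon\gamma\Big)^{1/3}\le\frac{C\sqrt T}\ell .$$

*Stage 3.* Run Algorithm 2 from $x$, with $h_0^2=\epsilon\ell^6$ and accuracy $\epsilon$. This takes $O(\log\ell)$ changes. Since $G(x)\le h_0^2$, the proof of Theorem 2 bounds the expected contribution to $W$ by $C\sqrt T$.

The exceptional events have total probability $O(1/T)$. On them, we project any infeasible price onto $P$. The schedule is deterministic, and for large $C_0$ the last change occurs before $T/(2\kappa)$. Lemma 1 gives regret $O(\sqrt T)$. ∎

## F. Proof of Theorem 5

### F.1. Upper Bounds

Let $T$ be large. Post each test price for $N$ periods. Choose $\widehat D\in\mathcal D$ that minimizes, to within $1/T$, the largest discrepancy from the sample means. Then $\zeta=\|\widehat D-D\|_{C^1}$ satisfies $\mathbb E\zeta^2\le C/N$.

We may assume that $\zeta$ is below a small constant, since the complementary event costs at most $CT/N$. For linear demand, take $\widehat D$ to be the affine interpolant. When $\zeta$ is small, it satisfies Assumptions 1–2 with $2\kappa$, and this is all we use.

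Let $\hat r$ be the revenue function of $\widehat D$. Let $\hat q$ maximize it over $\widehat D(P)\cap\mathcal K$, and put $x=\widehat D^{-1}(\hat q)$.

By Assumptions 1 and 3 and the inverse function theorem, both $D(P)$ and $\widehat D(P)$ contain a ball $U$ of constant radius about $q^*$. Since $\nabla r(q)=p+J(p)^{-\top}q$ with $p=D^{-1}(q)$, the function $r-\hat r$ is $C\zeta$-Lipschitz on $U$. For $q\in U$ on the segment from $q^*$ to $\hat q$, concavity gives $\hat r(q)\ge\hat r(q^*)$. As $q^*$ maximizes $r$ on $Q\cap\mathcal K$,
$$\|q-q^*\|^2/\kappa\le r(q^*)-r(q)\le C\zeta\|q-q^*\| .$$
The segment therefore cannot leave $U$. Using (2), we obtain
$$\|x-p^*\|\le C\zeta,\qquad\langle\beta^*,q^*-\hat q\rangle\le r(q^*)-r(\hat q)\le C\zeta^2.\tag{16}$$

*With $k$ changes*, take $N=\lceil T^{2/3}\rceil$ and post $x$ until the end. Then $\mathbb EW\le C(N+T/\sqrt N)=O(T^{2/3})$, and Lemma 1 applies.

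*With $k+1$ changes*, take $N=\lceil\sqrt T\rceil$. Post $x$ for $T_1=\lfloor T/(4\kappa)\rfloor$ periods, and write the sample mean as $\widehat Y=D(x)+\xi$. Since $\mathbb E\|\xi\|^2\le C/T$, we may also assume that $\xi$ is small. For the remaining $T_2$ periods, post
$$x'=\widehat D^{-1}\Big(\hat q-\frac{T_1+T_2}{T_2}(\widehat Y-\hat q)\Big).$$
Then $\|x'-x\|\le C(\zeta+\|\xi\|)$. Because $D-\widehat D$ is $\zeta$-Lipschitz,
$$D(x')=\widehat D(x')+D(x)-\hat q+O(\zeta\|x'-x\|).$$
Substituting the definition of $x'$ gives
$$T_1D(x)+T_2D(x')=(T_1+T_2)\hat q+O\big(T(\zeta^2+\|\xi\|)\big).$$
Since $\hat q\in\mathcal K$, relations (2) and (16) give $\mathbb EW\le CN+CT\,\mathbb E(\zeta^2+\|\xi\|)=O(\sqrt T)$. Lemma 1 proves part (a) and the upper bounds in part (b).

### F.2. Lower Bounds

Use (14) with an affine function $\psi$ whose coefficients are small.

**Any budget.** This is the uninformative-price argument of Broder and Rusmevichientong (2012). With no binding resource, compare $\psi=0$ with $\psi=T^{-1/4}(\bar p-\frac34)$. Their optimal prices are at least $cT^{-1/4}$ apart. If the regret under the first is $R$, then the KL divergence between the histories is at most $CR/\sqrt T$. When $R$ is a small multiple of $\sqrt T$, Pinsker's inequality and (15) show that the two regrets sum to at least $c\sqrt T$.

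**Instances for $s\le n+1$.** Take one resource with $a=\mathbf 1$ and $b=5/16$, and let any others be slack. An instance is determined by the affine function $g=\frac12(\frac32-\bar p+\psi)$, and
$$f(p)=\bar p\,g(p)-\tfrac12\|p-\bar p\mathbf 1\|^2 .$$
For $(x,\nu)$ near $(\frac78\mathbf 1,\frac85)$, define
$$w(x)=x-(\bar x+b)\mathbf 1,\qquad g_{x,\nu}(p)=b+\nu\langle w(x),p-x\rangle .$$
The central parameter corresponds to $\psi=0$. For $g=g_{x,\nu}$ we have $g(x)=b$ and $\nabla f(x)=\lambda^*\nabla g$, where $\lambda^*=\bar x-1/\nu$ is close to $1/4$. Also $\lambda_0^*=f(x)-\lambda^*b$ is close to $25/128$. Since $f$ is concave, $p^*=x$, and Assumptions 1–3 hold.

At the central parameter, a variation $(\dot x,\dot\nu)$ changes $\nabla g$ by $\frac85(\dot x-\bar{\dot x}\mathbf 1)-b\dot\nu\mathbf 1$ and changes $g(\frac78\mathbf 1)$ by $\bar{\dot x}/2$. This differential is invertible. Draw the $n+1$ coefficients of $g$ uniformly from a small ball about the central instance. Then $(x,\nu)$ has a bounded density.

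**The first $n+1$ prices miss the optimum.** Let $p^{(1)},p^{(2)},\dots$ be the successive prices, and reveal $g$ exactly at each. The first price is independent of $g$. The function $\Lambda(x)=\langle w(x),p^{(1)}-x\rangle$ has derivative $b$ in the direction $\mathbf 1$. Therefore $\mathbb P(|\Lambda(x)|\le\sqrt\delta)\le C\sqrt\delta$.

Suppose that $|\Lambda(x)|>\sqrt\delta$ and $\|p^{(j)}-x\|\le\delta$ for some $j\le n+1$, where $\delta$ is small. Since $g(p^{(1)})=b+\nu\Lambda(x)$, the number
$$\hat\nu=\big(g(p^{(1)})-b\big)/\Lambda(p^{(j)})$$
is within $C\sqrt\delta$ of $\nu$. Then $g_{p^{(j)},\hat\nu}$ estimates all $n+1$ coefficients of $g$ to within $C\sqrt\delta$, using at most $n$ linear measurements. By Lemma 4, this has probability at most $C\sqrt\delta$.

Hence there is a constant $\delta>0$ with the following property. For every policy there is an instance $g$ on which, with probability at least $0.9$, the first $n+1$ prices are all at least $\delta$ away from $p^*$.

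**From missed prices to regret.** Let $\tau$ be the period of the stock-out, or $T$ if there is none. Then $\tau\ge bT$. Let $S$ be the total fictitious consumption over all $T$ periods, and let $B=bT$.

If $S\le B$, then $B-S$ units go unsold. If $S>B$, then $T-\tau\ge S-B-1$. Sum the identity $f=\lambda_0^*+\lambda^*g-\Delta$ up to $\tau$, and use $\Delta(p)\ge\|p-p^*\|^2/\kappa^3$ from Lemma 2. By Lemma 1, the clairvoyant earns at least $T\mathsf J-C\sqrt T$. Together these give
$$\text{regret}\ge c\,\mathbb E\Big[\sum_{t\le bT}\|p_t-p^*\|^2+|S-B|\Big]-C\sqrt T.\tag{17}$$
For $s\le n$, the policy posts at most $n+1$ prices, so (17) gives $\Omega(T)$.

For $s=n+1$, let $t_0=\lceil c_2T^{2/3}\rceil$ with $c_2$ small. Suppose that, with probability at least $0.2$, the policy has made at most $n$ changes by period $t_0$. Then with probability at least $0.1$ all of its first $t_0$ periods use prices $\delta$ away from $p^*$, and (17) gives $\Omega(T^{2/3})$.

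Otherwise, for one choice of sign, the event
$$\mathcal E=\big\{\text{the budget is exhausted by period }t_0\ \text{ and }\ \pm(g(p_{t_0})-b)\ge0\big\}$$
has probability at least $0.4$. Consider the instance $g'=g\pm T^{-1/3}$ with the same sign. Over the first $t_0$ periods, the KL divergence between $g$ and $g'$ is at most $Cc_2$. For small $c_2$, the event $\mathcal E$ therefore has probability at least $0.3$ under $g'$.

On $\mathcal E$, the price $p_{t_0}$ is final and $|g'(p_{t_0})-b|\ge T^{-1/3}$. Given the first $t_0$ periods, the conditional mean of $S-B$ then has absolute value at least $(T-t_0)T^{-1/3}-t_0\ge T^{2/3}/2$. Jensen's inequality and (17) give regret $\Omega(T^{2/3})$ under $g'$. ∎
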